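# A sharp threshold for spurious local minimizers of the shifted perturbed KKT residual in semidefinite programming

Claude

*Autonomous unpublished manuscript*

**Abstract.**
Interior point methods for nonlinear semidefinite programming measure accuracy by the norm $\rho$ of the residual of the shifted perturbed KKT conditions with parameter $\mu$. We study how far $\rho^2$ can itself serve as a merit function. For convex problems whose matrix constraint has order $d$ and linearly independent partial derivatives, we show that an interior stationary point of $\rho^2$ either solves the conditions or satisfies $\mu<\|XZ-\mu I\|_F<3.3\sqrt d\,\mu$. The lower bound is exact, even for local minimizers of linear problems. For every $d\ge3$ and $\delta>0$ we construct a linear semidefinite program of order $d$, strictly feasible together with its dual, on which $\rho^2$ has at least $2^{d-3}$ strict interior local minimizers with $\mu<\rho\le(1+\delta)\mu$ for every $\mu\in(0,1]$. Direct sums of these programs show that the upper bound is exact up to a constant factor.

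**Key Words.**
Semidefinite programming, shifted perturbed KKT conditions, merit function, spurious local minimizer, Gauss–Newton method, trace inequality

## 1 Introduction

We are concerned with the semidefinite programming (SDP) problem

$$\text{minimize } f(x)\quad\text{subject to}\quad g(x)=0,\quad X(x)\succeq0, \tag{1.1}$$

with $C^2$ data $f:\mathbf R^n\to\mathbf R$, $g:\mathbf R^n\to\mathbf R^m$ and $X:\mathbf R^n\to\mathbf S^d$. Here $\mathbf S^d$ is the space of real symmetric matrices of order $d$. For $w=(x,y,Z)$ and $\mu>0$, put $L(w)\equiv f(x)-g(x)^\top y-\langle X(x),Z\rangle$ and

$$r(w;\mu)\equiv\big(\nabla_xL(w),\ g(x)+\mu y,\ X(x)Z-\mu I\big),\qquad \rho(w;\mu)\equiv\|r(w;\mu)\|,$$

where the last block is measured in the Frobenius norm. A zero of $r$ in $\mathcal W\equiv\{w\mid X(x)\succ0,\ Z\succ0\}$ is a *shifted perturbed KKT point*.

Yamakawa and Yamashita [15] studied an interior point method whose inner task is to find $w\in\mathcal W$ with

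$$\rho(w;\mu)\le\sigma\mu \tag{1.2}$$

for a fixed $\sigma>0$. At the start of their Section 4 they consider minimizing $\rho^2$. They set this aside because a stationary point need not be a solution when $\nabla r$ is not invertible. They instead extend a function of Forsgren and Gill [7] to a merit function $F$ all of whose stationary points are solutions. However, they do not discuss whether $\rho^2$ really fails on $\mathcal W$ for the convex problems on which they prove that $F$ is level bounded.

There are reasons to expect that it does not fail. El-Bakry, Tapia, Tsuchiya and Zhang [6] used a KKT residual as a merit function in nonlinear programming, and for convex problems with diagonal $X$ there is indeed no difficulty (Remark 1). For the linear SDP, Kruk, Muramatsu, Rendl, Vanderbei and Wolkowicz [10] derived the Gauss–Newton direction from the least squares problem, and showed that the Jacobian is injective at interior points. De Klerk, Peng, Roos and Terlaky [9] proved polynomial complexity for a scaled variant. Kruk and Wolkowicz [11] proved convergence of an unscaled short-step method under strict complementarity and uniqueness of the solution. However, these are path-following results. Since $XZ$ is not symmetric, the system $r=0$ is overdetermined, and injectivity does not exclude stationary points with $r\ne0$. Spurious local minimizers are known for low-rank factorizations of SDPs [12], but we know of no earlier example for $\rho^2$ in $\mathcal W$ on a linear SDP.

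Our aim is to determine the residual levels at which such points occur. We call a stationary point of $\rho(\cdot;\mu)^2$ in $\mathcal W$ *spurious* if $\rho>0$ there. We prove the following.

(i) For convex problems with linearly independent $\partial X/\partial x_i$, every spurious stationary point satisfies $\mu<\|XZ-\mu I\|_F<3.3\sqrt d\,\mu$.

(ii) For every $d\ge3$ and $\delta>0$, there is a linear SDP of order $d$ with at least $2^{d-3}$ spurious strict local minimizers in $\{\rho\le(1+\delta)\mu\}$ for every $\mu\in(0,1]$.

(iii) For $d$ divisible by $3$, a linear SDP can have a spurious strict local minimizer with $\|XZ-\mu I\|_F>\sqrt{d/3}\,\mu$. Thus no tolerance $\sigma$ independent of $d$ makes local minimization of $\rho^2$ sufficient for (1.2).

The examples satisfy all hypotheses of [15, Theorem 4]. Hence $F$ is level bounded on them and has no spurious stationary point.

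Section 2 reduces stationarity to the sign of one trace and collects our tools. Section 3 proves (i), and Section 4 proves (ii) and (iii). Section 5 lists what remains open.

We write $\langle A,B\rangle\equiv\mathrm{tr}(A^\top B)$ and $\mathrm{sym}\,A\equiv(A+A^\top)/2$. The Schatten $p$-norm is $\|\cdot\|_{(p)}$. We put $A_i(x)\equiv\partial X(x)/\partial x_i$ and $\mathcal A(x)h\equiv\sum_ih_iA_i(x)$, with adjoint $\mathcal A^*(x)$. The Jacobian of $g$ is $J_g$, and the argument $x$ is often dropped. A local minimizer is *nondegenerate* if the Hessian there is positive definite.

## 2 Preliminaries

### 2.1 Stationary points of the residual

We use two assumptions at a point $w\in\mathcal W$.

**(A1)** The matrix $G\equiv\nabla^2_{xx}L(w)$ is positive semidefinite.

**(A2)** The matrices $A_1(x),\dots,A_n(x)$ are linearly independent.

Assumption (A1) holds throughout $\mathcal W$ if the problem is *convex*, that is, if $f$ is convex, $g$ is affine and $X$ is concave in the semidefinite order.

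For $X,Z\succ0$, define

$$R\equiv XZ-\mu I,\qquad Q\equiv\langle\mathrm{sym}(RZ),\ \mathrm{sym}(XR)\rangle .$$

Thus $Q$ is the inner product of the two partial gradients of $\frac12\|R\|_F^2$. Testing the sign of such a product is a standard device for complementarity merit functions; see Tseng [14].

**Proposition 1** *Let $w\in\mathcal W$ be a stationary point of $\rho^2$, and put $\ell\equiv\nabla_xL(w)$ and $q\equiv g(x)+\mu y$. Then*

$$\mathcal A\ell=\mathrm{sym}(XR),\qquad \ell^\top G\ell+\mu\|q\|^2+Q=0. \tag{2.1}$$

*If (A1) and (A2) hold and $w$ is spurious, then $R\ne0$ and $Q\le0$.*

**Proof.** Differentiating $\frac12\rho^2$ in $x$, $y$ and $Z$ gives

$$G\ell+J_g^\top q+\mathcal A^*\mathrm{sym}(RZ)=0,\qquad J_g\ell=\mu q,\qquad \mathcal A\ell=\mathrm{sym}(XR).$$

Take the inner product of the first equation with $\ell$ and substitute the other two. This yields (2.1), and (A1) gives $Q\le0$. If $R=0$, then $\ell=0$ by (A2). Hence $q=0$, and $w$ is not spurious. □

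**Remark 1** If $X$ and $Z$ commute, then $Q=\|(XZ)^{1/2}R\|_F^2$, which is positive for $R\ne0$. If the function $X$ is diagonal, the first equation of (2.1) gives $(X_{ii}^2+X_{jj}^2)Z_{ij}=0$ for $i\ne j$, so that $Z$ is diagonal. Under (A1) and (A2), problems with diagonal $X$ therefore have no spurious stationary points.

### 2.2 Two tools

The first tool is the Araki–Lieb–Thirring inequality [2]:

$$\mathrm{tr}\big((BAB)^p\big)\le\mathrm{tr}(B^pA^pB^p)\qquad\text{for }A,B\succeq0,\ p\ge1. \tag{2.2}$$

The second is a routine perturbation lemma.

**Lemma 1** *Let $\Psi_0(\theta)$ be smooth with a nondegenerate local minimizer $\theta_0$. Let $\Psi_1(\theta,\xi,\eta)$ be smooth near $(\theta_0,\xi_0,0)$, and let $\xi_0$ be a nondegenerate local minimizer of $\Psi_1(\theta_0,\cdot,0)$. Then, for all small $\eta>0$, the function $\Psi_0+\eta^2\Psi_1$ of $(\theta,\xi)$ has a nondegenerate local minimizer $(\theta_\eta,\xi_\eta)$, where $\theta_\eta=\theta_0+O(\eta^2)$ and $\xi_\eta\to\xi_0$ as $\eta\to0$.*

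**Proof.** Let $H_0,H_1\succ0$ be the two Hessians. At $\eta=0$ the system

$$\nabla\Psi_0+\eta^2\nabla_\theta\Psi_1=0,\qquad \nabla_\xi\Psi_1=0$$

has the solution $(\theta_0,\xi_0)$. Its Jacobian there is block triangular with diagonal blocks $H_0$ and $H_1$. The implicit function theorem gives $(\theta_\eta,\xi_\eta)$, and the first equation gives $\theta_\eta-\theta_0=O(\eta^2)$. After congruence by $\mathrm{diag}(I,\eta^{-1}I)$, the Hessian of $\Psi_0+\eta^2\Psi_1$ at this point tends to $\mathrm{diag}(H_0,H_1)$. □

## 3 Location of the spurious stationary points

We show that $Q$ is positive both when $R\ne0$ is small and when $R$ is large. Replacing $(Z,\mu)$ by $(Z/\mu,1)$ divides $R$ by $\mu$ and $Q$ by $\mu^3$. The lemmas of this section are therefore stated for $\mu=1$.

### 3.1 Small residuals

**Lemma 2** *Let $\mu=1$ and $X,Z\succ0$. If $0<\|R\|_F\le1$, then $Q>0$.*

**Proof.** Put $\beta\equiv\|R\|_F$ and

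$$V\equiv X^{1/2}ZX^{1/2},\qquad E\equiv V-I,\qquad N\equiv XEX^{-1}.$$

Then $R=X^{1/2}EX^{-1/2}$ and $ZX=I+R^\top$. Hence

$$2Q=\mathrm{tr}(XRZR^\top)+\mathrm{tr}(R^2ZX)=\mathrm{tr}(NVN^\top)+\|E\|_F^2+\langle R^2,R\rangle. \tag{3.1}$$

In an orthonormal eigenbasis of $X$, with eigenvalues $x_i$, we have $N_{ij}=(x_i/x_j)E_{ij}$ and $R_{ij}^2=(x_i/x_j)E_{ij}^2$. It follows entrywise that

$$\|N\|_F^2+\|E\|_F^2\ge2\beta^2. \tag{3.2}$$

If $E\succeq0$, then $V\succeq I$, and (3.1) and (3.2) give $2Q\ge2\beta^2-\beta^3>0$.

Otherwise let $a\equiv-\lambda_{\min}(E)$. Since $V\succ0$, we have $0<a<1$. From $V\succeq(1-a)I$, (3.2) and $\|E\|_F\ge a$, we get

$$\mathrm{tr}(NVN^\top)+\|E\|_F^2\ge2(1-a)\beta^2+a\|E\|_F^2\ge2(1-a)\beta^2+a^3. \tag{3.3}$$

The number $-a$ is also an eigenvalue of $R$. In an orthonormal basis that starts with a corresponding eigenvector,

$$R=\begin{bmatrix}-a&h^\top\\0&R'\end{bmatrix}.$$

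Put $s\equiv\|R'\|_F$, so that $a^2+\|h\|^2+s^2=\beta^2$. Then

$$\langle R^2,R\rangle=-a^3+h^\top(R'-aI)h+\langle R'^2,R'\rangle\ge-a^3-(a+s)\|h\|^2-s^3 .$$

Adding this to (3.3) and eliminating $\|h\|^2$, we obtain

$$2Q\ge2(1-\beta)\beta^2+\Theta,\qquad \Theta\equiv(\beta-a)^2(2\beta+a)+as^2-s(\beta^2-a^2).$$

If $a\ge\beta/3$, then $\beta+a\le4a$, and minimization over $s$ gives

$$\Theta\ge(\beta-a)^2\Big(2\beta+a-\frac{(\beta+a)^2}{4a}\Big)\ge\beta(\beta-a)^2 .$$

If $a<\beta/3$, then $s\le\beta$ gives

$$\Theta\ge(\beta-a)(\beta^2-2a\beta-a^2)\ge\tfrac29\beta(\beta-a)^2 .$$

In both cases $2Q\ge2(1-\beta)\beta^2+\frac29\beta(\beta-a)^2$. The first term is positive if $\beta<1$. The second is positive if $\beta=1$, because $a<1$. □

### 3.2 Large residuals

Put $m_p\equiv\mathrm{tr}(X^pZ^p)$. For $\mu=1$, expanding the definition of $Q$ gives

$$Q=\tfrac12m_3+\tfrac12\mathrm{tr}(X^2ZXZ^2)-2m_2+m_1. \tag{3.4}$$

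Johnson and Hillar [8] showed that the mixed trace in (3.4) can be negative for positive definite matrices. We need to know that it cannot cancel $m_3$. The boundary estimate in the next proof is of the kind used in [1, 5] to bound such traces from above. We combine it with the Schwarz–Pick lemma to get a bound from below.

**Lemma 3** *For $X,Z\succ0$, we have $\mathrm{tr}(X^2ZXZ^2)\ge-(3-2\sqrt2)\,m_3$.*

**Proof.** For complex $z$, let

$$\varphi(z)\equiv\mathrm{tr}(X^{3/2+z}ZX^{3/2-z}Z^2)=\sum_{i,j}(x_ix_j)^{3/2}(x_i/x_j)^zZ_{ij}(Z^2)_{ij},$$

where the sum is written in an eigenbasis of $X$. This function is entire, even, real on the real axis and bounded on vertical strips. Also $\varphi(0)=\langle X^{3/2}ZX^{3/2},Z^2\rangle\ge0$. For real $t$,

$$\varphi(1+\mathrm it)=\mathrm{tr}\big[(Z^{3/2}X^{3/2})\,X^{\mathrm it}\,(XZ)\,X^{-\mathrm it}\,(X^{1/2}Z^{1/2})\big].$$

The matrices $X^{\pm\mathrm it}$ are unitary. Hölder's inequality, followed by (2.2) with $p=3/2$ and $p=3$, gives

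$$|\varphi(1+\mathrm it)|\le\|Z^{3/2}X^{3/2}\|_{(2)}\,\|XZ\|_{(3)}\,\|X^{1/2}Z^{1/2}\|_{(6)}\le m_3^{1/2}m_3^{1/3}m_3^{1/6}=m_3 .$$

By evenness and the three lines theorem, $|\varphi|\le m_3$ on the strip $|\mathrm{Re}\,z|\le1$.

The odd function $\tan(\pi z/4)$ maps the open strip conformally onto the unit disc. Since $\varphi$ is even, $\varphi(z)=m_3\,\psi(\tan^2(\pi z/4))$ for a holomorphic function $\psi$ on the disc. It satisfies $|\psi|\le1$ and $\psi(0)\ge0$, and it is real on $[0,1)$. The Schwarz–Pick lemma gives

$$\psi(t)\ge\frac{\psi(0)-t}{1-t\psi(0)}\ge-t\qquad(0\le t<1).$$

Now take $z=1/2$, for which $t=\tan^2(\pi/8)=3-2\sqrt2$. □

**Lemma 4** *Let $\mu=1$ and $X,Z\succ0$. Then $Q\ge-4d$. If $Q\le0$, then $\|R\|_F<3.3\sqrt d$.*

**Proof.** Let $\kappa\equiv\sqrt2-1$. By (3.4) and Lemma 3, $Q\ge\kappa m_3-2m_2+m_1$.

Let $x_i$ and $z_j$ be the eigenvalues of $X$ and $Z$, and let $c_{ij}$ be the squared inner product of the corresponding vectors in orthonormal eigenbases. Then

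$$m_p=\sum_{i,j}c_{ij}(x_iz_j)^p,\qquad \sum_{i,j}c_{ij}=d .$$

The minimum of $\kappa t^3-2t^2+t$ over $t\ge0$ is attained at $t=(2+\sqrt{4-3\kappa})/(3\kappa)$ and equals $-3.82\ldots$. This proves $Q\ge-4d$.

Next put $t\equiv m_2/m_1$. The Cauchy–Schwarz inequality gives $m_3\ge t^2m_1$ and $m_1\le dt$. Thus $Q\le0$ implies $\kappa t^2-2t+1\le0$, and hence

$$t\le t_*\equiv(1+\sqrt{1-\kappa})/\kappa=4.26\ldots.$$

Consequently,

$$\|R\|_F^2=m_2-2m_1+d\le(t_*-2)m_1+d\le(t_*-1)^2d. \qquad\square$$

### 3.3 Bounds for the stationary points

**Theorem 1** *Let $w\in\mathcal W$ be a spurious stationary point of $\rho(\cdot;\mu)^2$ at which (A1) and (A2) hold. Then*

$$\mu<\|X(x)Z-\mu I\|_F<3.3\sqrt d\,\mu .$$

*In particular, under (A1) and (A2), a stationary point in $\mathcal W$ with $\rho\le\mu$ is a shifted perturbed KKT point.*

**Proof.** Proposition 1 gives $R\ne0$ and $Q\le0$. Apply Lemmas 2 and 4 to $(X,Z/\mu)$. □

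The other two blocks of the residual can be bounded as well. Define

$$\chi(x)\equiv\lambda_{\max}(X(x))\Big/\min_{\|h\|=1}\|\mathcal A(x)h\|_F .$$

**Corollary 1** *A stationary point $w\in\mathcal W$ of $\rho^2$ at which (A1) and (A2) hold satisfies (1.2) with $\sigma=4\sqrt{d(1+\chi(x)^2)}$.*

**Proof.** By (2.1) and Lemma 4, $\|\ell\|\le\chi\|R\|_F$ and $\mu\|q\|^2\le-Q\le4d\mu^3$. Theorem 1 then gives

$$\rho^2\le\big(3.3^2(1+\chi^2)+4\big)d\mu^2\le16d(1+\chi^2)\mu^2. \qquad\square$$

## 4 Linear SDPs with spurious local minimizers

The proof of Lemma 2 is tight only when $R$ is close to $-\mu ee^\top$ for a unit vector $e$. We build problems with many families of nearly stationary points of this form. A weak coupling to two further rows and columns then creates a strict local minimum in each family.

### 4.1 The problem

Let $k\ge1$ and $d=k+2$. Put

$$D\equiv\begin{bmatrix}7&0\\0&1/3\end{bmatrix},\qquad b\equiv\begin{bmatrix}350\\5\end{bmatrix},\qquad\gamma\equiv282,\qquad p\equiv(\sqrt k,0,\dots,0)^\top\in\mathbf R^k,$$

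and let $\mathcal Y\equiv\{Y\in\mathbf S^k\mid Y_{11}=\dots=Y_{kk}\}$. For $\eta>0$, consider the following problem in $x=(\tau,Y)\in\mathbf R\times\mathcal Y$, written in any fixed basis of this space:

$$\text{minimize }\ 2\tau+\gamma\eta^2\,\mathrm{tr}\,Y\quad\text{subject to}\quad X(x)\equiv\begin{bmatrix}\tau D&\eta\tau\,bp^\top\\ \eta\tau\,pb^\top&Y\end{bmatrix}\succeq0. \tag{4.1}$$

There are no equality constraints. The map $X$ is linear and injective, so (A1) and (A2) hold everywhere.

Partition $Z=\begin{bmatrix}P&W^\top\\W&C\end{bmatrix}$ in the same way. The equation $\nabla_xL=0$ then reads

$$\langle D,P\rangle+2\eta\,p^\top Wb=2,\qquad C=\gamma\eta^2\Lambda\ \text{ with $\Lambda$ diagonal and }\mathrm{tr}\,\Lambda=k. \tag{4.2}$$

Let $\mathcal P$ be the affine space of all $(x,Z)$ satisfying (4.2), and let

$$\Psi(x,Z)\equiv\|X(x)Z-I\|_F^2 .$$

The choice of constants is explained by the next lemma. Its last inequality will ensure that $Z\succ0$.

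**Lemma 5** *The function*

$$\Phi(u,\omega)\equiv\|D\omega\|^2+\|D^{-1}b+u\omega\|^2-2b^\top\omega-2\gamma u$$

*on $\mathbf R\times\mathbf R^2$ has a nondegenerate local minimizer at $u=1$, $\omega=\omega_0\equiv(6,-9)^\top$. Moreover, $\omega_0^\top D\omega_0=279<\gamma$.*

**Proof.** We have $D^{-1}b+\omega_0=(56,6)^\top$. At the stated point, the derivatives of $\Phi/2$ in $\omega_1$, $\omega_2$ and $u$ are

$$294+56-350=0,\qquad-1+6-5=0,\qquad336-54-282=0 .$$

In the same order of variables, the Hessian of $\Phi/2$ is

$$\begin{bmatrix}50&0&62\\0&10/9&-3\\62&-3&117\end{bmatrix}.$$

It is positive definite, because $117-76.88-8.1>0$. Finally, $7\cdot36+81/3=279$. □

### 4.2 Exponentially many local minimizers at the threshold

We first minimize $\Psi$ on $\mathcal P$, and then remove the constraint (4.2).

**Lemma 6** *Let $\bar e\in\{\pm1/\sqrt k\}^k$ with $\bar e_1>0$. For all small $\eta>0$, the restriction of $\Psi$ to $\mathcal P$ has a nondegenerate local minimizer with $X\succ0$ and $Z\succ0$. At this point, $\Psi\to1$ and $\gamma\eta^2Y\to I-\bar e\bar e^\top$ as $\eta\to0$.*

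**Proof.** *Step 1: coordinates.* Put $\Pi_0\equiv I-\bar e\bar e^\top$. Note that $\Pi_0\in\mathcal Y$ and $p^\top\bar e=1$. Near $\Pi_0$ the smallest eigenvalue is simple, and its derivative along $I\in\mathcal Y$ is $1$. Hence the matrices $B\in\mathcal Y$ near $\Pi_0$ with $\lambda_{\min}(B)=0$ form a smooth hypersurface of $\mathcal Y$. For $k=1$ it is the single point $0$.

For such $B$, let $e=e(B)$ be the unit null vector near $\bar e$, and put $\Pi\equiv I-ee^\top$. We set

$$Y=\frac{B}{\gamma\eta^2}+uI,\qquad W=\eta\,(ee^\top+\gamma\eta^2\Pi)\,\Omega,\qquad P=\bar P-\eta\,(p^\top Wb)\,D^{-1},\qquad C=\gamma\eta^2\Lambda .$$

Here $u\in\mathbf R$ and $\Omega\in\mathbf R^{k\times2}$ are free, $\bar P\in\mathbf S^2$ satisfies $\langle D,\bar P\rangle=2$, and $\Lambda$ is as in (4.2). For each $\eta>0$, the variables

$$\theta\equiv(\tau,\bar P,B,\Lambda),\qquad\xi\equiv(u,\Omega)$$

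are smooth coordinates on an open subset of $\mathcal P$. Indeed, $u=\lambda_{\min}(Y)$, and then $B$, $\Omega$, $\bar P$ and $\Lambda$ are recovered in turn. The range of these coordinates does not depend on $\eta$.

*Step 2: expansion.* The four blocks of $XZ-I$ are

$$\begin{aligned}
\tau DP+\eta\tau\,bp^\top W-I&=\tau D\bar P-I+O(\eta^2),\\
\tau DW^\top+\eta\tau\,bp^\top C&=\eta\,\tau D\Omega^\top ee^\top+O(\eta^3),\\
\eta\tau\,pb^\top P+YW&=\eta\,\big[\tau\,pb^\top\bar P+(B+uee^\top)\Omega\big]+O(\eta^3),\\
\eta\tau\,pb^\top W^\top+YC-I&=B\Lambda-I+\eta^2\big[\tau\,pb^\top\Omega^\top ee^\top+\gamma u\Lambda\big]+O(\eta^4).
\end{aligned}$$

Each is a polynomial in $\eta$ with coefficients smooth in $(\theta,\xi)$. Therefore $\Psi=\Psi_0(\theta)+\eta^2\Psi_1(\theta,\xi,\eta)$, where $\Psi_1$ is smooth also at $\eta=0$, and

$$\Psi_0=\|\tau D\bar P-I\|_F^2+\|B\Lambda-I\|_F^2=1+\|\tau D\bar P-I\|_F^2+\|B\Lambda-\Pi\|_F^2. \tag{4.3}$$

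The last equality uses $e^\top(B\Lambda-\Pi)=0$.

*Step 3: the function $\Psi_0$.* Both matrices on the right of (4.3) vanish at $\theta_0\equiv(1,D^{-1},\Pi_0,I)$. Thus $\theta_0$ is a nondegenerate minimizer if their joint derivative is injective. Consider a tangent vector, denoted by dots, with

$$\dot\tau I+D\dot{\bar P}=0,\qquad\dot B+\Pi_0\dot\Lambda-\dot\Pi=0 .$$

Since $\langle D,\dot{\bar P}\rangle=0$, the trace of the first equation gives $\dot\tau=0$. Hence $\dot{\bar P}=0$.

By the second equation, $\Pi_0\dot\Lambda$ is symmetric. So $\dot\Lambda$ commutes with $\bar e\bar e^\top$, and $\bar e$ is an eigenvector of $\dot\Lambda$. The matrix $\dot\Lambda$ is diagonal with trace zero and $\bar e$ has no zero entry, so $\dot\Lambda=0$.

It follows that $\dot B=\dot\Pi=-(\dot e\bar e^\top+\bar e\dot e^\top)$. Since $\dot B\in\mathcal Y$, the products $\dot e_i\bar e_i$ are all equal. Their sum is zero because $\|e\|=1$. Hence $\dot e=0$ and $\dot B=0$, which proves injectivity.

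*Step 4: the function $\Psi_1$.* At $\theta_0$, the leading terms of the two diagonal blocks are $0$ and $-\bar e\bar e^\top$. With $\omega\equiv\Omega^\top\bar e$, Step 2 gives

$$\begin{aligned}
\Psi_1(\theta_0,\xi,0)&=\|D\omega\|^2+\|pb^\top D^{-1}+(\Pi_0+u\bar e\bar e^\top)\Omega\|_F^2-2b^\top\omega-2\gamma u\\
&=\Phi(u,\omega)+\|\Pi_0\,pb^\top D^{-1}+\Pi_0\Omega\|_F^2 .
\end{aligned}$$

The components $\omega$ and $\Pi_0\Omega$ of $\Omega$ vary independently. By Lemma 5, this function has a nondegenerate local minimizer $\xi_0$ with $u=1$ and $\omega=\omega_0$.

Lemma 1, applied in a chart around $\theta_0$, now yields a nondegenerate local minimizer of $\Psi$ on $\mathcal P$ whose coordinates tend to $(\theta_0,\xi_0)$. The two limits in the statement follow.

*Step 5: positive definiteness.* At this minimizer $\tau D\to D$ and $P\to D^{-1}$, so it suffices to check the Schur complements. Since $B\succeq0$ and $u\to1$,

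$$Y-\eta^2\tau\,(b^\top D^{-1}b)\,pp^\top\succeq(1-o(1))I .$$

For $Z$ we have

$$\eta^{-2}\big(C-WP^{-1}W^\top\big)\ \to\ \gamma I-(\omega_0^\top D\omega_0)\,\bar e\bar e^\top=282I-279\,\bar e\bar e^\top\succ0 .$$

Thus $X\succ0$ and $Z\succ0$ for small $\eta$. □

**Theorem 2** *Let $d\ge3$ and $\delta>0$. There is a linear SDP of order $d$ that satisfies (A2), is strictly feasible together with its dual, and has the following property. For every $\mu\in(0,1]$, the function $\rho(\cdot;\mu)^2$ has at least $2^{d-3}$ nondegenerate local minimizers in $\mathcal W$ with*

$$\mu<\|X(x)Z-\mu I\|_F\le\rho(w;\mu)\le(1+\delta)\mu .$$

**Proof.** Take (4.1) with $k=d-2$. There are $2^{d-3}$ choices of $\bar e$ in Lemma 6, and they give different matrices $I-\bar e\bar e^\top$. Fix $\eta$ so small that the corresponding minimizers exist, are distinct, and satisfy $0<\Psi<(1+\delta)^2$. Any one of them shows that (4.1) and its dual are strictly feasible.

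Substitute $x=\mu\hat x$. The map $X$ is linear and $\ell=\nabla_xL$ does not depend on $x$, so

$$\rho(\mu\hat x,Z;\mu)^2=\|\ell\|^2+\mu^2\,\Psi(\hat x,Z).$$

By (A2), $\ell$ is a surjective affine function of $Z$. We may therefore complete it to affine coordinates $(\ell,\xi)$ on the space of all $(\hat x,Z)$, in which $\mathcal P=\{\ell=0\}$.

Apply Lemma 1 with $\theta=\ell$, $\Psi_0=\|\ell\|^2$, $\Psi_1=\Psi$, and with $\mu$ as the small parameter. Each minimizer from Lemma 6 is then the limit, as $\mu\to0$, of nondegenerate local minimizers $(\hat x,Z)$ of $\rho^2$ with $\ell=O(\mu^2)$. Along them, $\rho^2/\mu^2$ tends to the corresponding value of $\Psi$.

Hence there is $\bar\mu>0$ such that, for all $\mu\in(0,\bar\mu]$, these points are distinct, lie in $\mathcal W$ and satisfy $0<\rho\le(1+\delta)\mu$. Theorem 1 gives $\|XZ-\mu I\|_F>\mu$.

Finally, divide $f$ and $X$ by $\bar\mu$. The residual of the new problem is $r(w;\bar\mu\mu)/\bar\mu$, so the conclusion holds for it for all $\mu\in(0,1]$. □

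Strict feasibility and (A2) imply that the central path exists [13]. Thus these problems satisfy all hypotheses of [15, Theorem 4]. For fixed $\mu$, nondegeneracy also shows that the spurious minimizers survive all small perturbations of the data.

**Remark 2** The least squares problem of [10] treats the slack matrix $S$ as a separate variable. Its objective is $\|\ell\|^2+\|S-X(x)\|_F^2+\|SZ-\mu I\|_F^2$. Multiply the objective of (4.1) by $\epsilon>0$, and substitute $Z=\epsilon\hat Z$ and $(x,S)=(\mu/\epsilon)(\hat x,\hat S)$. The least squares objective becomes

$$\epsilon^2\|\ell(\hat Z)\|^2+\frac{\mu^2}{\epsilon^2}\Big(\|\hat S-X(\hat x)\|_F^2+\epsilon^2\|\hat S\hat Z-I\|_F^2\Big),$$

where $\ell(\hat Z)$ refers to (4.1). Apply Lemma 1 to the bracket on $\{\ell=0\}$ with parameter $\epsilon$. Then fix a small $\epsilon$ and apply it again with parameter $\mu$. This gives $2^{d-3}$ spurious nondegenerate local minimizers for that formulation too, for all small $\mu$.

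### 4.3 Consequences for descent methods

The minimizers in Theorem 2 pass the test (1.2) once $\sigma\ge1+\delta$. We now show that no fixed tolerance removes the difficulty.

**Theorem 3** *Let $d=3j$ with $j\ge1$. There is a linear SDP of order $d$ that satisfies (A2) and is strictly feasible together with its dual, such that for every $\mu\in(0,1]$ the function $\rho(\cdot;\mu)^2$ has a nondegenerate local minimizer $\bar w=(\bar x,\bar Z)\in\mathcal W$ with*

$$\|X(\bar x)\bar Z-\mu I\|_F>\sqrt{d/3}\,\mu .$$

*Moreover, $\chi(\bar x)\to0$ as $\mu\to0$.*

**Proof.** Take $j$ copies of the problem of order $3$ from Theorem 2, with independent variables $x^1,\dots,x^j$. Add the objectives and let $X$ be block diagonal. Denoting the blocks of $Z$ by $Z^{il}$ and the residual norm of one copy by $\rho_1$, we have

$$\rho^2=\sum_i\rho_1(x^i,Z^{ii};\mu)^2+\sum_{i\ne l}\|X(x^i)Z^{il}\|_F^2 .$$

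Put the spurious minimizer in each copy and set $Z^{il}=0$ for $i\ne l$. The gradient vanishes there. The Hessian is block diagonal, and it is positive definite because each $X(x^i)\succ0$. Each copy contributes more than $\mu^2$ to $\|XZ-\mu I\|_F^2$. Finally, $\bar x=O(\mu)$ by the proof of Theorem 2, so $\chi(\bar x)=O(\mu)$. □

Thus, among points with $\chi\le1$, the tolerance $\sigma=4\sqrt{2d}$ given by Corollary 1 is optimal up to a constant factor. The next statement follows the capture argument of [4].

**Corollary 2** *Let $\sigma>0$, $\mu\in(0,1]$ and $K>0$. Take the problem of Theorem 3 with $j\ge\sigma^2$, and a neighborhood $\mathcal U$ of $\bar w$. There is a nonempty open set of starting points in $\mathcal W$ from which no sequence $\{w_i\}$ with the following two properties ever satisfies (1.2):*

(a) *$\rho(w_{i+1};\mu)\le\rho(w_i;\mu)$ for all $i$;*

(b) *$\|w_{i+1}-w_i\|\le K\|\nabla(\rho^2)(w_i)\|$ whenever $w_i\in\mathcal U$.*

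**Proof.** Choose a closed ball $\mathcal B\subset\mathcal U\cap\mathcal W$ with center $\bar w$ and radius $t$, and constants $c_1,c_2>0$, such that on $\mathcal B$

$$\rho(w)^2-\rho(\bar w)^2\ge c_1\|w-\bar w\|^2,\qquad\|\nabla(\rho^2)(w)\|\le c_2\|w-\bar w\| .$$

Start in the interior of $\mathcal B$ with $\rho(w_0)^2-\rho(\bar w)^2<c_1t^2/(1+Kc_2)^2$. If $w_i\in\mathcal B$, then (a) gives $\|w_i-\bar w\|<t/(1+Kc_2)$, and (b) gives $w_{i+1}\in\mathcal B$. Hence $\rho(w_i)\ge\rho(\bar w)>\sigma\mu$ for all $i$. □

**Remark 3** With a monotone line search and step sizes at most one, Corollary 2 applies to steepest descent and to Newton's method for minimizing $\rho^2$. It also applies to the Gauss–Newton and Levenberg–Marquardt methods, because $\nabla r(\bar w)$ is injective, as in [10]. Indeed, let $\Delta X=\mathcal A\Delta x$, and suppose that $\mathcal A^*\Delta Z=0$ and $\Delta XZ+X\Delta Z=0$. Then

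$$0=\langle\Delta X,\Delta Z\rangle=-\|X^{-1/2}\Delta XZ^{1/2}\|_F^2,$$

so $\Delta x=0$ and $\Delta Z=0$. In particular, invertibility of $\nabla r$ in the remark from [15, Section 4] cannot be weakened to injectivity. The corollary concerns starting points near $\bar w$, and says nothing against methods that stay close to the central path.

## 5 Concluding remarks

For convex problems with linearly independent $A_i(x)$, we have shown that $\rho^2$ has no spurious stationary point in $\mathcal W\cap\{\rho\le\mu\}$. At every higher multiple of $\mu$, a linear SDP can have exponentially many spurious strict local minimizers. The complementarity residual at spurious points is $O(\sqrt d\,\mu)$, and this order is attained. Therefore the merit function of [15] cannot be replaced by the squared residual, even for the linear SDP.

We have not determined the best constant in the upper bound of Theorem 1, or whether a linear SDP of order $2$ can have a spurious local minimizer. It would also be of interest to study the same question for the symmetrized residual $XZ+ZX-2\mu I$, and for other least squares reformulations of the KKT conditions such as that in [3].

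## References

[1] Ando, T., Hiai, F., Okubo, K.: Trace inequalities for multiple products of two matrices, Mathematical Inequalities and Applications **3**, 307-318 (2000).

[2] Araki, H.: On an inequality of Lieb and Thirring, Letters in Mathematical Physics **19**, 167-170 (1990).

[3] Bao, C., Ding, C., Feng, F., Li, J.: Stratification for nonlinear semidefinite programming, arXiv:2601.08362 (2026).

[4] Bertsekas, D. P.: Nonlinear Programming, 2nd edition, Athena Scientific, 1999.

[5] Bottazzi, T., Elencwajg, R., Larotonda, G., Varela, A.: Inequalities related to Bourin and Heinz means with a complex parameter, Journal of Mathematical Analysis and Applications **426**, 765-773 (2015).

[6] El-Bakry, A. S., Tapia, R. A., Tsuchiya, T., Zhang, Y.: On the formulation and theory of the Newton interior-point method for nonlinear programming, Journal of Optimization Theory and Applications **89**, 507-541 (1996).

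[7] Forsgren, A., Gill, P. E.: Primal-dual interior methods for nonconvex nonlinear programming, SIAM Journal on Optimization **8**, 1132-1152 (1998).

[8] Johnson, C. R., Hillar, C. J.: Eigenvalues of words in two positive definite letters, SIAM Journal on Matrix Analysis and Applications **23**, 916-928 (2002).

[9] de Klerk, E., Peng, J., Roos, C., Terlaky, T.: A scaled Gauss–Newton primal-dual search direction for semidefinite optimization, SIAM Journal on Optimization **11**, 870-888 (2001).

[10] Kruk, S., Muramatsu, M., Rendl, F., Vanderbei, R. J., Wolkowicz, H.: The Gauss–Newton direction in semidefinite programming, Optimization Methods and Software **15**, 1-28 (2001).

[11] Kruk, S., Wolkowicz, H.: Convergence of a short-step primal-dual algorithm based on the Gauss–Newton direction, Journal of Applied Mathematics **2003**, 517-534 (2003).

[12] O'Carroll, L., Srinivas, V., Vijayaraghavan, A.: The Burer–Monteiro SDP method can fail even above the Barvinok–Pataki bound, arXiv:2211.12389 (2022).

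[13] Todd, M. J.: Semidefinite optimization, Acta Numerica **10**, 515-560 (2001).

[14] Tseng, P.: Merit functions for semi-definite complementarity problems, Mathematical Programming **83**, 159-185 (1998).

[15] Yamakawa, Y., Yamashita, N.: A differentiable merit function for the shifted perturbed KKT conditions of the nonlinear semidefinite programming, manuscript, July 22, 2013.
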